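# NEARLY LINEAR TIME PARTIAL LEAST SQUARES FOR DATA OF LOW EFFECTIVE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that partial least squares can be preconditioned and still return its own factors. Let the $n\times k$ data matrix have norm at most one and at most $\ell$ singular values above $\gamma$, and let there be $m$ responses. Our randomized method finds the exact orthogonal loadings factors of a matrix within $\varepsilon$ of the data. It continues until the score matrix has a singular value as small as $\tau$, or some combination of the responses has converged. Whatever the number of factors, it needs $O(\log(k/\varepsilon))$ products with blocks of $\ell$ vectors and $O(m(1+\gamma/\tau)\log(3/\varepsilon\tau))$ products with blocks of $m$ vectors. With fast matrix multiplication the time is nearly linear, provided that $\ell\le\min(n,k)^{0.32}$ and that $m$, $\gamma/\tau$ and the logarithms are subpolynomial. We also show that a rectangular matrix product cannot be avoided. Arithmetic is exact throughout.

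*Key words and phrases:* backward error, conjugate gradients, Krylov spaces, multivariate calibration, preconditioning.

## 1 Introduction

Algorithms for partial least squares (PLS) regression fall into two groups. Those in the first multiply by the $n\times k$ data matrix $X$ and its transpose once for each factor. They include the orthogonal scores algorithm [1], the orthogonal loadings algorithm [2], which gives the same predictions [3], the short form of the latter due to Goutis [4], and their descendants [5]. On dense data they spend order $nkr$ operations and $r$ successive passes on $r$ factors. Those in the second group begin by forming $X^TX$ or $XX^T$, however few factors are wanted. The current kernel algorithms [6,7] come in both forms.

For ridge regression there is a third way. If $X$ has few large singular values, one uses them in a preconditioner and converges in logarithmically many steps [8]. This way seems closed to PLS. With one response, the PLS estimates are the iterates of unpreconditioned conjugate gradients. A preconditioner replaces them by a different estimator, and some variants of PLS are defined in just this manner [9,10]. Nor can the small singular values be discarded, since that changes the data by the largest value discarded.

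Our aim is to show that the third way is open after all. We remove the singular values above a level $\gamma$, take $q$ Krylov steps on what is left, put the two parts together and run PLS on the resulting small matrix. The main point is that $q$ need not grow with the number of factors. For a given accuracy and number of responses it is governed by $\gamma/\tau$, where $\tau$ is a lower bound on the singular values of the score matrix. The output is the exact PLS decomposition of data within $\varepsilon$ of the original, and the cost is logarithmic in $1/\varepsilon$.

The method covers several responses, a case that [4] left open for its own algorithm. Section 2 proves this. Section 3 deduces a nearly linear running time under the conditions of the abstract. It also shows that, for one response and singular values $j^{-a}$, the first $r$ factors need only logarithmically many products with blocks of $O(r^{1+1/a})$ vectors.

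The steps of the method have precedents. The first is randomized subspace iteration [11]. Replacing part of a measure by a Gauss rule and recomputing the orthogonal polynomials is Gautschi's multiple-component discretization [12], where exactness requires the order of the rule to grow with the degree. Deflation followed by moment matching has been used to estimate spectral densities [13]. What we believe to be new is the bound on $q$, which rests on Lemma 2.2, and the resulting cost of PLS.

## 2 A preconditioned orthogonal loadings method

Let $X$ be $n\times k$ and $Y$ be $n\times m$, scaled so that $\|X\|\le1$ and $\|Y\|\le1$. Norms are spectral or Euclidean. We write $\mathcal R$ for the range, $\sigma_j$ for the $j$th largest singular value, and $\operatorname{vol}(S)=\det(S^TS)^{1/2}$. The orthogonal loadings steps are as follows.

Set $E_0=X$ and $F_0=Y$. For $i=1,2,\ldots$, as long as $E_{i-1}^TF_{i-1}\ne0$:

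$$
\begin{aligned}
p_i&=\text{a dominant unit left singular vector of }E_{i-1}^TF_{i-1}, &&(1)\\
t_i&=E_{i-1}p_i, &&(2)\\
E_i&=E_{i-1}-t_ip_i^T, &&(3)\\
F_i&=Y-T_i(T_i^TT_i)^{-1}T_i^TY. &&(4)
\end{aligned}
$$

Here $T_i=(t_1\ldots t_i)$ and $P_i=(p_1\ldots p_i)$. Put $A=X^TX$ and $S=X^TY$. By induction the loadings are orthonormal, $T_i=XP_i$, and

$$E_i^TF_i=X^TF_i=S-AP_i(P_i^TAP_i)^{-1}P_i^TS. \tag{5}$$

Consequently

$$p_i\in\mathcal R(S,Ap_1,\ldots,Ap_{i-1}). \tag{6}$$

For $m=1$ the first $i$ loadings span $S,AS,\ldots,A^{i-1}S$ [3], and the recurrence of [4] gives them up to sign.

Our method takes an integer $1\le\ell<k$, a number $\gamma>0$ with $\sigma_{\ell+1}(X)\le\gamma$, and numbers $\tau,\varepsilon,\delta\in(0,1)$. Put

$$h=\Big\lceil\log_2\frac{64k^4}{\varepsilon\delta^3}\Big\rceil,\qquad L=m\log\frac{3}{\tau^2\varepsilon},\qquad q=\big\lceil 9L\max(1,5\gamma/\tau)\big\rceil. \tag{7}$$

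**(a)** Draw a $k\times\ell$ standard normal matrix $\Omega$. Let $Z$ be an orthonormal basis of $\mathcal R(A^h\Omega)$.

**(b)** Keep the singular triples of $XZ$ whose singular values are at least $2\gamma$. Write them as $XW=U\Sigma$, where $\Sigma$ is diagonal, $U$ and $W$ have orthonormal columns, and $\mathcal R(W)\subset\mathcal R(Z)$.

**(c)** Put $X_2=(I-UU^T)X$. Let $V_2$ be an orthonormal basis of the span of the columns of $(X_2^TX_2)^iX_2^TY$, $0\le i<q$.

**(d)** Apply (1)–(4) to $\tilde X=(U\Sigma,\ X_2V_2)$ and $Y$. Stop at the first $r\ge0$ for which

$$\sigma_{\min}(T_r)\le\tau\qquad\text{or}\qquad\operatorname{vol}(\tilde X^TF_r)<\varepsilon^m, \tag{8}$$

omitting the first test when $r=0$. If $\tilde P_r$ holds the loadings obtained, return $T_r$ and $P_r=V\tilde P_r$, where $V=(W,V_2)$.

For $m=1$, the bases in (c) and (d) can both be generated by the recurrence of [4].

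We begin with two general lemmas. The second says that a Krylov process which has neither converged nor met a small Ritz value is described by polynomials that grow slowly near zero, whatever their degree.

**Lemma 2.1** *Let $f(\lambda)=\prod_i(1-\lambda/\theta_i)$, where all $\theta_i\ge\tau^2$. Suppose that $\log|f(\lambda)|\ge-L$ for every complex $\lambda$ at distance at least $\tau^2/2$ from all the $\theta_i$. Then, for $\rho>0$,*

$$\log f(-\rho)\le6L\max(1,\sqrt\rho/\tau).$$

*Proof.* Taking $\lambda=\tau^2/2$ gives $\sum_i\tau^2/(2\theta_i)\le L$. Hence $\log f(-\rho)\le2L$ for $\rho\le\tau^2$.

If $\operatorname{Im}\zeta\ge\tau/2$, both numbers $|\zeta\pm\sqrt{\theta_i}|$ are at least $\tau/2$ and the larger is at least $\tau$. So $|\zeta^2-\theta_i|\ge\tau^2/2$. The function $u(\zeta)=L+\log|f(\zeta^2)|$ is therefore nonnegative and harmonic on the half-plane $\operatorname{Im}\zeta>\tau/2$. By the Poisson representation, $u(\mathrm ix)/(x-\tau/2)$ is nonincreasing in $x$. Since $u(\mathrm i\tau)\le3L$, we get $u(\mathrm ix)\le6Lx/\tau$ for $x\ge\tau$. Take $x=\sqrt\rho$. □

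**Lemma 2.2** *Let $A$ be positive semidefinite and let $S$ have $m$ columns, with $\|A\|,\|S\|\le1$. Let $P$ have $j\ge0$ orthonormal columns satisfying (6). Put $H=P^TAP$, suppose that its eigenvalues are at least $\tau^2$, and suppose that $S_*=S-APH^{-1}P^TS$ has $\operatorname{vol}(S_*)\ge\varepsilon^m$.*

*Then for every $z=APa+Sa_0$ there are $c_0=a_0,c_1,\ldots,c_j\in\mathbb R^m$ such that*

$$Pa=\sum_{i\ge1}A^{i-1}Sc_i,\qquad z=\sum_{i\ge0}A^iSc_i,\qquad\|c_i\|\le G\rho^{-i}\|z\| \tag{9}$$

*for every $\rho>0$. Here $G=\exp\{9L\max(1,\sqrt\rho/\tau)\}$ and $L$ is given by (7).*

*Proof.* By (6), $P=AP\Gamma+S\Gamma_0$ with $\Gamma$ strictly upper triangular. Iterating gives $P=\sum_iA^iS\Gamma_0\Gamma^i$. Thus the two equalities in (9) hold with $c_i=\Gamma_0\Gamma^{i-1}a$ for $i\ge1$. The generating polynomial is

$$c(\lambda)=\sum_ic_i\lambda^i=a_0+\lambda\Gamma_0(I-\lambda\Gamma)^{-1}a.$$

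We also have

$$\big((A-\lambda I)P,\ S\big)=(AP,\ S)\begin{pmatrix}I-\lambda\Gamma&0\\-\lambda\Gamma_0&I\end{pmatrix}. \tag{10}$$

The last matrix has determinant one. Its inverse sends $(a,a_0)$ to a vector whose last $m$ entries are $c(\lambda)$.

The space $\mathcal R(AP,S)$ has dimension at most $j+m$. It contains $\mathcal R(P)$ and the $m$-dimensional space $\mathcal R(S_*)$, which are orthogonal. So $(P,Q)$ is an orthonormal basis for it, where $Q$ is an orthonormal basis of $\mathcal R(S_*)$. In this basis the left side of (10) is the square matrix

$$M(\lambda)=\begin{pmatrix}H-\lambda I&P^TS\\Q^TAP&Q^TS\end{pmatrix}.$$

By (10) and a Schur complement at $\lambda=0$,

$$|\det M(\lambda)|=\det H\cdot\operatorname{vol}(S_*)\qquad\text{for all }\lambda. \tag{11}$$

Moreover $\|c(\lambda)\|\le\|M(\lambda)^{-1}\|\,\|z\|$.

Let $f(\lambda)=\det(H-\lambda I)/\det H$, and let

$$\Phi(\lambda)=Q^TS-Q^TAP(H-\lambda I)^{-1}P^TS.$$

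Then (11) reads $|f(\lambda)\det\Phi(\lambda)|=\operatorname{vol}(S_*)\ge\varepsilon^m$. At distance at least $\tau^2/2$ from the spectrum of $H$ we have $\|\Phi(\lambda)\|\le3/\tau^2$, and so $|f(\lambda)|\ge e^{-L}$. Lemma 2.1 therefore applies to $f$.

Now let $|\lambda|=\rho$ and $M'=\operatorname{diag}(H+\rho I,I_m)^{-1}M(\lambda)$. The leading $j\times j$ block of $M'$ has norm at most one. Hence at most $2m$ singular values of $M'$ exceed one. All of them are at most $1+\tau^{-2}+2\le4/\tau^2$. By (11), $|\det M'|\ge\varepsilon^m/f(-\rho)$. These facts bound the smallest singular value of $M'$ from below, and give

$$\|M(\lambda)^{-1}\|\le\tau^{-2}(4/\tau^2)^{2m}\varepsilon^{-m}f(-\rho)\le e^{3L}f(-\rho)\le G.$$

Cauchy's estimate for $c(\lambda)$ on $|\lambda|=\rho$ completes the proof. □

The next two lemmas concern the steps (a)–(d). Define

$$X'=U\Sigma W^T+X_2.$$

Since $X_2W=0$ and $U^TX_2=0$, this is an orthogonal direct sum and $\|X'\|\le1$. Also $V$ has orthonormal columns, $\tilde X=X'V$, and $\mathcal R(X'^TY)\subset\mathcal R(V)$.

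**Lemma 2.3** *With probability at least $1-\delta$, we have $\|X'-X\|\le\varepsilon/2$ and $\|X_2\|\le5\gamma/2$.*

*Proof.* Let $W_1$ hold $\ell$ leading eigenvectors of $A$, and put $\Omega_1=W_1^T\Omega$. The distance of each column of $\Omega_1$ from the span of the others is distributed as $|N(0,1)|$. So $\|\Omega_1^{-1}\|\le2\ell^{3/2}/\delta$ except with probability $\delta/2$. By Markov's inequality, $\|\Omega\|^2\le2k\ell/\delta$ except with probability $\delta/2$.

Outside these two events, $K=I-\Omega\Omega_1^{-1}W_1^T$ has norm at most $4(k/\delta)^3$. Its range is orthogonal to $W_1$. Writing $Z^\perp=I-ZZ^T$, we obtain

$$\|Z^\perp A^h\|=\|Z^\perp A^hK\|\le\eta(2\gamma^2)^h,\qquad\eta=\frac{\varepsilon}{16k}.$$

Let $\Pi_1$ be the spectral projection of $A$ for the eigenvalues above $2\gamma^2$. It follows that $\|Z^\perp\Pi_1\|\le\eta$ and $\|Z^\perp A\Pi_1\|\le2\gamma^2\eta$. In particular $\|XZ^\perp\|^2\le2\gamma^2(1+\eta)$. The triples rejected in (b) have singular values below $2\gamma$, so

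$$\|X_2\|^2\le\|X(I-WW^T)\|^2\le4\gamma^2+2\gamma^2(1+\eta)\le25\gamma^2/4.$$

Next let $w$ be a column of $W$, with $\theta=w^TAw\ge4\gamma^2$. Put $e=Aw-\theta w$ and $w'=(I-\Pi_1)w$. Since $Z^Te=0$, we have $\|\Pi_1e\|\le\eta\|e\|$. On the range of $I-\Pi_1$ the eigenvalues of $A$ lie in $[0,\theta/2]$. Hence $\|(I-\Pi_1)e\|\le\theta\|w'\|$, and so $\|e\|\le2\theta\|w'\|$.

The identity $0=w^Te=w'^T(A-\theta I)w'+w^T\Pi_1e$ now gives $\theta\|w'\|^2/2\le\eta\|e\|$. Thus $\|w'\|\le4\eta$ and $\|e\|\le8\eta\theta$. Finally, $(X-X')^T=(X^TU-W\Sigma)U^T$, and the columns of $X^TU-W\Sigma$ are the vectors $e/\sqrt\theta$. Therefore $\|X-X'\|\le8\eta\sqrt\ell\le\varepsilon/2$. □

From now on write

$$\tilde A=\tilde X^T\tilde X,\qquad\tilde S=\tilde X^TY,\qquad N=(I-VV^T)X'^T\tilde X,\qquad\Lambda=\|X_2\|^2.$$

**Lemma 2.4** *(i) We have $N\tilde A^i\tilde S=0$ for $i\le q-2$, and $\|N\tilde A^i\tilde S\|\le\Lambda^{i+1}$ for all $i$.*

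*(ii) Suppose that $r\ge1$ factors are computed in (d), and let $\Pi$ be the orthogonal projection onto $\mathcal R(Y,T_{r-1})$. Then $P_r$ and $T_r$ are the first $r$ loadings and scores given by (1)–(4) for the responses $Y$ and the matrix*

$$\hat X=X'-\Pi X'(I-VV^T). \tag{12}$$

*Proof.* Put $A_2=X_2^TX_2$, $S_2=X_2^TY$ and $J=V_2^TA_2V_2$. Then $\tilde A=\operatorname{diag}(\Sigma^2,J)$ and

$$N\tilde A^i\tilde S=(I-VV^T)A_2V_2J^iV_2^TS_2.$$

The norm bound is immediate. By (c), $V_2J^iV_2^TS_2=A_2^iS_2$ for $i<q$. If $i\le q-2$, multiplying by $A_2$ keeps these columns in $\mathcal R(V)$. This proves (i).

For (ii), note that $\hat XV=\tilde X$. If $i<r$, then $\Pi F_i=F_i$ and so $\hat X^TF_i=V\tilde X^TF_i$. By (5) and induction, the steps for $\hat X$ are the steps for $\tilde X$ with the loadings multiplied by $V$. □

We can now state the main result. In counting operations we follow the usual convention that the singular value decomposition of a $p\times d$ matrix takes $O(pd^2)$.

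**Theorem 2.1** *Suppose that $\|X\|,\|Y\|\le1$ and $\sigma_{\ell+1}(X)\le\gamma$. With probability at least $1-\delta$ there is a matrix $\hat X$, with $\|\hat X-X\|\le\varepsilon$, for which (a)–(d) returns exactly the first $r$ loadings and scores of $(\hat X,Y)$. At the last factor,*

$$\sigma_{\min}(T_r)\le\tau\qquad\text{or}\qquad\sigma_m(\hat X^TF_r)\le2\varepsilon. \tag{13}$$

*If $X$ and $Y$ are centred, so is $\hat X$.*

*The method multiplies $X$ or $X^T$ by at most $2h+1$ blocks of $\ell$ vectors and $2q$ blocks of $m$ vectors. It performs $O((n+k)d^2+d^3)$ other operations, where $d=\ell+qm$.*

*Proof.* Assume the conclusion of Lemma 2.3. If $r=0$, take $\hat X=X'$. Otherwise define $\hat X$ by (12). Since the method did not stop at $r-1$, Lemma 2.2 applies to $\tilde A$, $\tilde S$ and $\tilde P_{r-1}$. Take $\rho=25\gamma^2$, so that $\Lambda/\rho\le1/4$. Since $9\log4>12$, the choice (7) gives

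$$G\,4^{-q}\le e^{-3L}\le\varepsilon\tau/27. \tag{14}$$

Let $u=T_{r-1}a+Ya_0$ be a unit vector. Then $z=\tilde X^Tu=\tilde A\tilde P_{r-1}a+\tilde Sa_0$ has norm at most one. By (9) and Lemma 2.4(i),

$$\|(I-VV^T)X'^Tu\|=\|N\tilde P_{r-1}a\|=\Big\|\sum_{i\ge q}N\tilde A^{i-1}\tilde Sc_i\Big\|\le G\sum_{i\ge q}\Big(\frac\Lambda\rho\Big)^i\le\frac43G\,4^{-q}. \tag{15}$$

Hence $\|\hat X-X'\|\le\varepsilon/2$, and so $\|\hat X-X\|\le\varepsilon$. Lemma 2.4(ii) identifies the factors. If $X$ and $Y$ are centred, then so are the columns of $U$, $X'$ and $\Pi$, and therefore those of $\hat X$.

To prove (13), suppose that $\sigma_{\min}(T_r)>\tau$. By (8), $\sigma_m(\tilde X^TF_r)<\varepsilon$. Write $F_r=Y-T_rB$, where $\|B\|\le1/\tau$. Then

$$X'^TF_r=V\tilde X^TF_r-N\tilde P_rB.$$

By (6), every unit vector $z\in\mathcal R(\tilde P_r)$ lies in $\mathcal R(\tilde A\tilde P_{r-1},\tilde S)$. So (9), Lemma 2.4(i) and $\Lambda\le1$ give

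$$\|Nz\|\le G\sum_{i\ge q-1}\Lambda^{i+1}\rho^{-i}\le\frac{16}3G\,4^{-q}.$$

By (14), $\|N\tilde P_rB\|\le\varepsilon/2$. Passing from $X'$ to $\hat X$ adds at most $\varepsilon/2$, which proves (13).

The products with $X$ and $X^T$ are read off from (a)–(c). Those in (c) also supply $X_2V_2$. The projections, the orthonormal bases and the formation of the output take $O((n+k)d^2)$ operations. A QR factorization of $(\tilde X,Y)$ reduces (d) to a problem with at most $d+m$ rows and $d$ columns. Each of its at most $d$ factors costs $O(d^2+dm^2)=O(d^2)$, because $m\le q$. This includes the tests (8), the first of which is made by extending a Cholesky factorization of $T_i^TT_i-\tau^2I$. □

For one response, the second alternative in (13) says that the normal equations are solved to within $2\varepsilon$. For several responses it says this only of some linear combination of them. That alternative can be removed if the perturbation may involve $m$ extra rows and columns. Zero rows and columns do not affect PLS.

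**Corollary 2.1** *Suppose also that $\|Y\|\le1/2$. Append $m$ zero rows and columns to $X$, and $m$ zero rows to $Y$. With probability at least $1-\delta$, one can compute the exact factors of a pair of matrices within $\varepsilon$ of these, up to the first $r$ with $\sigma_{\min}(T_r)\le\tau$. The cost is of the form in Theorem 2.1, with $q=O\big(m(1+\gamma/\tau)\log((k+m)/\varepsilon\tau)\big)$.*

*Proof.* Let $\eta=\varepsilon\tau/(k+m)$. After step (b), replace $X'$ by $\operatorname{diag}(X',\eta I_m)$, append the rows $\eta I_m$ to $Y$, and include the $m$ new singular triples in $U,\Sigma,W$. Run (c) and (d) with $\eta^2/2$ in place of $\varepsilon$. The proof of Theorem 2.1 is unchanged. It remains to show that the second test in (8) does not stop the method while $\sigma_{\min}(T_j)>\tau$.

Use the notation of Lemma 2.2 for the reduced problem at step $j$. The $m$ new rows of $(\tilde A-\eta^2I)\tilde P_j$ vanish, and those of $\tilde S$ form $\eta^2I_m$. The volume of the left side of (10) at $\lambda=\eta^2$ is therefore at least $\eta^{2m}\det(H-\eta^2I)$. This is positive, so $(\tilde A\tilde P_j,\tilde S)$ has full column rank. Hence so has $S_*$, and (11) holds. We obtain

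$$\operatorname{vol}(S_*)\ge\eta^{2m}f(\eta^2)\ge\eta^{2m}(1-j\eta^2/\tau^2)\ge(\eta^2/2)^m.\qquad\square$$

## 3 Speed of computation

An $N\times N$ matrix can be multiplied by an $N\times\lfloor N^{0.32}\rfloor$ matrix in $N^{2+o(1)}$ operations [14]. A recent preprint [15] raises the exponent $0.32$ to $0.465$; we do not rely on it.

**Corollary 3.1** *Let $\nu=\min(n,k)$. Suppose that $\sigma_{\ell+1}(X)\le\gamma$ for some $\ell\le\nu^{0.32}$, and that $m$, $\gamma/\tau$ and $\log(k/\varepsilon\delta\tau)$ are at most $\nu^{o(1)}$. Then the output of Theorem 2.1 can be computed in $nk\,\nu^{o(1)}$ operations.*

*Proof.* Cut $X$ into $\nu\times\nu$ blocks. Each of the $\nu^{o(1)}$ products then costs $nk\,\nu^{o(1)}$. The remaining work is $O(nk)$, since $d=O(\nu^{0.32})$. □

The method can also deliver the whole sequence of PLS models for the price of one preconditioned least squares solve.

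**Corollary 3.2** *Let $m=1$, let $\sigma_+$ be the smallest nonzero singular value of $X$, and let $\varepsilon<\sigma_+$. With probability at least $1-\delta$, all the factors of a matrix $\hat X$ within $\varepsilon$ of $X$ can be computed, up to an $r$ with $\|\hat X^TF_r\|\le2\varepsilon$. This takes $O(\log(k/\varepsilon\delta))$ products with blocks of $\ell$ vectors and*

$$O\big((1+\sigma_{\ell+1}(X)/\sigma_+)\log(3/\varepsilon\sigma_+)\big)$$

*products with single vectors.*

*Proof.* Take $\tau=\sigma_+/2$ and $\gamma=\max(\sigma_{\ell+1}(X),\tau)$. The columns of $V$ lie in $\mathcal R(X^T)$. Hence $\sigma_{\min}(T_i)\ge\sigma_+-\varepsilon/2>\tau$ at every step, and the second alternative of (13) holds. □

Up to logarithmic factors, the total number of vectors multiplied is the best possible. Just solving a nonsingular linear system to relative residual $\varepsilon$ needs $\Omega(\ell+(\sigma_{\ell+1}/\sigma_+)\log(1/\varepsilon))$ matrix-vector products in the worst case [16, Theorem 1.4].

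In Theorem 2.1 the number of factors is fixed by a stopping rule. If the spectrum has no large gaps, that number can be prescribed in advance, for every response.

**Theorem 3.1** *Let $m=1$, $Y=y$ and $\|X\|,\|y\|\le1$. Suppose that $\sigma_{\ell+1}(X)\le\gamma$ and $\varepsilon\le\gamma/2$. Suppose also that, for some $b>0$, every point of $[0,b]$ is within $b/(128r)$ of a singular value of $X$ that is at least $3\gamma$.*

*Then, with probability at least $1-\delta$, one can compute the exact first $r$ factors of a pair $(\hat X,\hat y)$ with $\|\hat X-X\|\le\varepsilon$ and $\|\hat y-y\|\le\varepsilon$. The cost is that of Theorem 2.1 with $q=\lceil\log(6\ell/\varepsilon^2)\rceil$.*

*Proof.* Run (a) and (b), and assume the conclusion of Lemma 2.3. Form $\hat y$ from $y$ by moving each coefficient along a column of $U$ away from zero, if necessary, until its modulus is $\varepsilon/\sqrt\ell$. This leaves $X_2^Ty$ unchanged, so Lemma 2.4 holds for $\hat y$. Run (c), and run (d) for $r$ steps without the tests.

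The hypothesis at the point $0$ gives $\gamma\le b/(384r)$. Each singular value of $X$ that is at least $3\gamma$ lies within $\gamma/4$ of a singular value of $X'$. The latter exceeds $\|X_2\|$, so it is an entry of $\Sigma$. Thus every point of $[0,b]$ is within $b/(64r)$ of an entry of $\Sigma$. In particular $\Sigma$ has more than $r$ distinct entries, and step (d) does produce $r$ factors.

A unit vector $u\in\mathcal R(\hat y,T_{r-1})$ has the form $\phi(\tilde X\tilde X^T)\hat y$, where $\phi$ is a polynomial of degree less than $r$. Taking components along $U$ shows that $|\phi(\sigma^2)|\le\sqrt\ell/\varepsilon$ for every entry $\sigma$ of $\Sigma$.

Consider the even polynomial

$$g(\zeta)=\phi(b^2\zeta^2)(1-\zeta^2)^{2r},$$

of degree at most $6r$, and let $\mu=\max_{[-1,1]}|g|$. We use three classical inequalities for polynomials [17].

First, $|\phi(b^2\zeta^2)|\le\mu(4/3)^{2r}$ on $[-1/2,1/2]$. Chebyshev's growth inequality gives $|\phi(b^2\zeta^2)|<\mu(16/3)^{2r}$ on $[-1,1]$. So $|g|$ attains its maximum at a point $\zeta_0\ge0$ with $1-\zeta_0^2>3/16$, that is, with $\zeta_0<0.902$.

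Second, Bernstein's inequality gives $|g'|\le16r\mu$ on $[-0.92,0.92]$. Some point $\sigma/b$ lies within $1/(64r)$ of $\zeta_0$, and there $|g|\ge3\mu/4$. Hence $\mu\le4\sqrt\ell/(3\varepsilon)$.

Third, Bernstein's bound on ellipses gives $|g(\zeta)|\le\mu e^{6r|\zeta|}$ for complex $\zeta$. Apply this for $|\zeta|\le5\gamma/b\le1/(76r)$. It yields $|\phi(\lambda)|\le2\sqrt\ell/\varepsilon$ for $|\lambda|\le\rho=25\gamma^2$.

The coefficients $c_i$ of $\phi$ thus satisfy $|c_i|\le G\rho^{-i}$ with $G=2\sqrt\ell/\varepsilon$. Also

$$(I-VV^T)X'^Tu=\sum_{i\ge1}c_iN\tilde A^{i-1}\tilde S.$$

As in (15), the norm is at most $\frac43G\,4^{-q}\le\varepsilon/2$. Lemmas 2.3 and 2.4(ii) finish the proof. □

For example, let $\sigma_j(X)=j^{-a}$ for a fixed $a>0$. Put

$$j_1=\lceil128ar\rceil,\qquad j_2=\lceil j_1(128r)^{1/a}\rceil,\qquad\ell=\lceil3^{1/a}j_2\rceil=O(r^{1+1/a}),$$

and assume that the rank of $X$ exceeds $\ell$. Take $b=\sigma_{j_1}$ and $\gamma=\sigma_{j_2}/3$. The gaps between $\sigma_{j_1}$ and $\sigma_{j_2}$ are at most $ab/j_1\le b/(128r)$, and $\sigma_{j_2}\le b/(128r)$. So the spectral hypotheses hold.

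In this example, $r$ factors need $O(\log(k/\varepsilon\delta))$ passes in place of $r$. If that logarithm is $\nu^{o(1)}$ and $r$ is at most a small constant times $\nu^{0.32a/(a+1)}$, they need $nk\,\nu^{o(1)}$ operations in place of $nkr$.

Finally, we show that the block products cannot be avoided, even when $\ell=r$ and $\gamma\le\tau$.

**Theorem 3.2** *Let $C$ be $n\times k$ with $\|C\|\le1$, and let $Q=(q_1\ldots q_r)$ be $k\times r$ with orthonormal columns. Let $B$ be $(r+1)\times r$, with $B_{ii}=B_{i+1,i}=1$ and zeros elsewhere. Let $0<\eta\le cr^{-3}$, where $c$ is a small absolute constant. Put*

$$X=\begin{pmatrix}BQ^T\\\eta C\end{pmatrix},\qquad y=(1,0,\ldots,0)^T.$$

*If $\|\hat X-X\|\le\eta^2$, the first $r$ scores of $(\hat X,y)$ satisfy $\sigma_{\min}(T_r)\ge1/(2r)>\sigma_{r+1}(X)$. Up to the signs of its columns, the last $n$ rows of $T_r/\eta$ equal $CQ+O(\eta)$.*

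*Proof.* Put $A_0=QB^TBQ^T$ and $\hat A=\hat X^T\hat X$. The spectrum of $A_0$ lies in $[0,4]$, and $\|\hat A-A_0\|\le6\eta^2$. With $q_0=0$,

$$q_{j+1}=(A_0-2I)q_j-q_{j-1}\qquad(1\le j<r).$$

Define $z_j$ by the same recurrence with $\hat A$ in place of $A_0$, starting from $z_0=0$ and $z_1=\hat X^Ty$. Then $\|z_1-q_1\|\le\eta^2$.

The differences $z_j-q_j$ satisfy the recurrence for $\hat A$ with forcing terms $(\hat A-A_0)q_j$. Its fundamental solutions are the Chebyshev polynomials of the second kind, of degree less than $r$, evaluated at $(\hat A-2I)/2$. This matrix has its spectrum in $[-1,1+3\eta^2]$, so these solutions have norm at most $2r$. Hence $\|z_j-q_j\|=O(r^2\eta^2)$, and $(z_1\ldots z_r)$ is within $O(\eta)$ of $Q$ in Frobenius norm.

Up to sign, the loadings are obtained by orthonormalizing $z_1,\ldots,z_r$ in order. They are therefore also within $O(\eta)$ of $Q$ [18]. Both claims now follow from $T_r=\hat XP_r$, together with $\sigma_{\min}(B)=2\sin(\pi/(2r+2))\ge1/r$ and $\sigma_{r+1}(X)\le\eta$. □

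The signs can be read from the first $r+1$ rows of $T_r$, and any $k\times r$ matrix can be orthonormalized in $O(kr^2)$ operations. So every method that computes scores with an inverse polynomial backward error on such data also multiplies an $n\times k$ matrix by a $k\times r$ matrix, to inverse polynomial accuracy. When $\ell=r$, the products in (a)–(d) are logarithmically many products of this size or smaller.

## 4 Discussion

The method saves passes over the data when few singular values of $X$ lie far above the smallest singular value of the score matrix. It gives no gain when the spectrum is flat. For a single fit with ordinary matrix multiplication it does not reduce the number of operations, and Theorem 3.2 explains why fast multiplication enters.

There is a saving in ordinary arithmetic when many responses are fitted separately to the same $X$, as in a permutation test. Steps (a) and (b) do not involve the response. Each further fit therefore needs $2q$ matrix-vector products in place of $2r$. This pays as soon as $r$ is much larger than $q$ and $d^2$ is much smaller than $r\min(n,k)$. The parameters need not be trusted, since both parts of the backward error, $X-X'$ and $X'-\hat X$, can be evaluated with one more product by $X^T$.

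Our guarantee is a backward one, and we do not claim that ill-conditioned loadings are close to those of the original data. We have not analysed rounding errors or run numerical experiments, and the constants in (7) are generous. We also do not know whether the factor $m$ in the number of steps $q$ is necessary.
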